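\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\def\mE{\mathcal{E}}
\def\mS{\mathcal{S}}
\def\mB{\mathcal{B}}
\def\mD{\mathcal{D}}
\def\upj{\mathrm{j}}
\def\dmax{\overline{\lambda}}
\def\hL{\widehat{L}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Consensusability Under Link-Wise Delay Bounds:\\ Stronger Signed Laplacian Tests and Their Converses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study average consensus of single integrators on an undirected graph with symmetric time-invariant link delays. Each link has its own delay bound, which may be infinite. The delay-free network is assumed to reach consensus, and the delays of negative links, if there are any, are left unrestricted. Song et al.\ recently gave a sufficient condition in terms of a delay-embedded signed Laplacian. We obtain a strictly stronger test by adding a multiple of the Laplacian pseudoinverse, and we prove converses for it. An index $\Omega$, computed from at most one eigenvalue problem per link, determines the margin against distributed delays within a factor of $31$ on every such network. For pure delays, $\Omega$ determines the margin within a factor of $7.6\sqrt{\nu}$, where $\nu$ is at most the number of distinct finite positive bounds and grows at most logarithmically with their range. This order is attained. The factor depends only on $\ell$ if weight times effective resistance is at most $\ell<1/2$ on every link with a finite positive bound. By comparison, the earlier test can underestimate the margin by a factor of order $n^2$ on unweighted graphs with $n$ nodes.
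\end{abstract}

\section{Introduction}
The links of a multi-agent system seldom have comparable latency. Some are practically instantaneous, some come with a delay guarantee, and some come with none. It is therefore natural to prescribe a bound $h_e\in[0,\infty]$ for each link $e$ and to ask whether consensus survives all delays within these bounds.

For general linear systems, stability over a box of delays is NP-hard to decide \cite{toker}. Explicit answers for consensus rely on the structure of the graph Laplacian. The results closest to ours can be grouped by the bounds they allow.

1) A common bound. With positive weights and identical delays $\tau$, average consensus holds exactly when $\tau<\pi/(2\dmax)$, where $\dmax$ is the largest Laplacian eigenvalue \cite{olfati}. The same threshold is exact for heterogeneous delays under a common bound \cite[Theorem 5]{bliman}. Nyquist arguments extend this analysis to more general agents \cite{munz}.

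2) Zero or infinite bounds. For positive weights, Bliman and Ferrari-Trecate \cite[Theorem 7]{bliman} subtract the Laplacian of the delayed links from that of the instantaneous links. On the disagreement space, definiteness of the difference is sufficient for delay-independent consensus, and semi-definiteness is necessary.

3) Link-wise bounds. Song, Xue, Hou, Lu and Liu \cite[Theorem 2]{song} give each link a signed weight that decreases with its delay. They prove that consensus is reached if the resulting Laplacian is positive semi-definite with a simple zero eigenvalue. This unifies the sufficient conditions of \cite{olfati,bliman} quoted above, and it connects delay robustness with the effective resistance theory of negative weights \cite{zelazo}. The test has no converse, and we know of no explicit test for link-wise bounds whose conservatism has been bounded independently of the network.

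This paper strengthens the theorem of \cite{song} and supplies converses. We assume that the delay-free network reaches consensus and that $h_e=\infty$ on negative links, whose delays the test of \cite{song} also ignores. The contributions are as follows.

First, we augment the frequency-domain signed Laplacian by a multiple of the Laplacian pseudoinverse (Theorem~\ref{thm-freq}). This yields a single-matrix test that contains the test of \cite{song} and also covers distributed delays (Theorem~\ref{thm-single}). On some unweighted graphs with $n$ nodes, it certifies delays larger by a factor of order $n^2$.

Second, we define a frequency-independent index $\Omega$. Our main result, Theorem~\ref{thm-main}, shows that $\Omega<2(\sqrt2-1)$ is sufficient and $\Omega\le8\pi$ is necessary for consensus under all distributed delays within the bounds. For pure delays the necessary condition is $\Omega\le2\pi\sqrt\nu$, where $\nu$ counts the scales of the finite bounds.

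Third, we show that for any $\ell<1/2$, only links whose weight times effective resistance exceeds $\ell$ need to be counted in $\nu$, at the cost of a constant depending on $\ell$ (Theorem~\ref{thm-reff}). An example shows that neither the order $\sqrt\nu$ nor the threshold $1/2$ can be improved.

Several of our tools are borrowed. The continuation argument of Lemma~\ref{lem-axis} is standard and appears in \cite{bliman}. Enclosing a delay element in a disc is a familiar device of robust control \cite{huang}, and a priori bounds on conservatism are known for Pad\'e comparison systems \cite{zhang}. Lemma~\ref{lem-nec} uses the phase alignment that makes the small-gain test exact for complex symmetric matrices \cite{yamamoto}.

Section~\ref{sec-form} states the problem. Section~\ref{sec-freq} gives the frequency-domain conditions, and Section~\ref{sec-const} removes the frequency from them. Section~\ref{sec-ex} contains two examples, and Section~\ref{sec-con} concludes.

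\section{Problem formulation}\label{sec-form}
\subsection{Graph notations}
Consider a connected undirected graph with $n\ge2$ nodes, link set $\mE$ and real weights $a_e\ne0$. The incidence vector $b_e\in\mathbb R^n$ has entries $1$ and $-1$ at the two ends of $e$ and zeros elsewhere. For real or complex link coefficients $c=(c_e)$, put
\[
L[c]=\sum_{e\in\mE}|a_e|\,c_e\,b_eb_e^T .
\]
Functions inside the brackets are applied link by link. We write $L=L[1]$, and $L_{\mS}=\sum_{e\in\mS}|a_e|b_eb_e^T$ for $\mS\subseteq\mE$. The imaginary unit is $\upj$.

Unless stated otherwise, matrices are restricted to $V=\{u\in\mathbb R^n:\mathbf 1^Tu=0\}$ and expressed in a real orthonormal basis of $V$. Thus $L[c]\succ0$ means that the $n\times n$ signed Laplacian is positive semi-definite with a simple zero eigenvalue. In particular $L\succ0$, and $L^{-1}$ represents the pseudoinverse. Let $\dmax=\lambda_{\max}(L)$, and let $R_e=b_e^TL^{-1}b_e$ be the effective resistance across $e$.

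If $c_e\ge c'_e$ for all $e$, then $L[c]\succeq L[c']$. We write $\|f\|_M^2=f^TMf$. For real $\sigma_e$, positive $\beta_e$ and $u\in V$, maximizing link by link gives
\begin{equation}\label{thomson}
\|L[\sigma]u\|^2_{L[\beta]^{-1}}
=\max_{v\in V}\big\{2v^TL[\sigma]u-v^TL[\beta]v\big\}
\le u^TL[\sigma^2/\beta]u .
\end{equation}

\subsection{Consensus with link-wise delay bounds}
The protocol is
\begin{equation}\label{protocol}
\dot x(t)=-\sum_{e\in\mE}a_eb_eb_e^T\int x(t-\tau)\,d\mu_e(\tau),
\end{equation}
where each $\mu_e$ is a probability measure with compact support in $[0,\infty)$. We call $(\mu_e)$ a profile of \emph{distributed} delays. The profile is \emph{pure} if each $\mu_e$ is a point mass $\delta_{\tau_e}$, which is the model of \cite{song}. Given $h\in[0,\infty]^{\mE}$, a profile is \emph{admissible} if each $\mu_e$ is supported in $[0,h_e]$.

The following assumptions hold throughout. Both are automatic when all weights are positive.

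\begin{assumption}\label{as1}
The delay-free Laplacian $L_0=\sum_ea_eb_eb_e^T$ satisfies $L_0\succ0$.
\end{assumption}

\begin{assumption}\label{as2}
If $a_e<0$, then $h_e=\infty$.
\end{assumption}

Assumption~\ref{as1} is also made in \cite{song}. To apply a sufficient condition, one can always meet Assumption~\ref{as2} by enlarging the bounds. For the converses it is a real restriction.

\begin{definition}
The network \emph{tolerates} pure (distributed) delays within $h$ if, for every admissible pure (distributed) profile and every continuous initial history, the solution of \eqref{protocol} tends to $\frac1n\mathbf 1\mathbf 1^Tx(0)$. The \emph{margin} $\rho_{\rm p}(h)$ (respectively $\rho_{\rm d}(h)$) is the supremum of the $\rho>0$ for which pure (distributed) delays within $\rho h$ are tolerated. It is zero if there is no such $\rho$.
\end{definition}

Scaling leaves infinite bounds infinite, and clearly $\rho_{\rm d}\le\rho_{\rm p}$.

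The sum $\mathbf 1^Tx$ is conserved by \eqref{protocol}. The component of $x$ in $V$ obeys a retarded equation with characteristic matrix
\[
H(s)=sI+L[z(s)],\qquad z_e(s)=\operatorname{sgn}(a_e)\int e^{-s\tau}d\mu_e(\tau).
\]
We use the standard fact that all solutions of such an equation decay exponentially if $\det H$ has no zero with $\re s\ge0$ \cite[Chapter 7]{hale}.

\section{Augmented frequency-domain signed Laplacian}\label{sec-freq}
\begin{definition}[Augmented signed Laplacian]
For $\gamma\in[0,1)$ and $\phi\in[0,\infty]$, let
\[
w_\gamma(\phi)=\frac{c-\gamma}{1-\gamma c},\qquad c=\cos\min\{\phi,\pi\}.
\]
For $\omega>0$, define
\[
M_\gamma(\omega)=L[w_\gamma(\omega h)]+\gamma\omega^2L^{-1}.
\]
\end{definition}

The function $w_\gamma$ decreases from $1$ to $-1$ on $[0,\pi]$. For $\gamma=0$ it gives the worst-case cosine weights of \cite{song} on the imaginary axis. A positive $\gamma$ lowers the weights in exchange for a positive definite term. Two lemmas prepare the first theorem.

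\begin{lemma}\label{lem-axis}
The network tolerates pure (distributed) delays within $h$ if and only if $H(\upj\omega)$ is nonsingular for all $\omega>0$ and all admissible pure (distributed) profiles. Nonsingularity is automatic for $\omega>\dmax$.
\end{lemma}

\begin{IEEEproof}
If $H(s)x=0$ with $\|x\|=1$ and $\re s\ge0$, then $|s|\le\sum_e|a_e||b_e^Tx|^2\le\dmax$. If moreover $s=\upj\omega$ with $\omega>0$, then $\re(e^{\upj\omega t}x)$ is a nonzero periodic solution in $V$, so consensus fails.

For the other direction, fix an admissible profile and multiply its delays by $\eta\in[0,1]$. The profile remains admissible, and its characteristic matrix is $H_\eta(s)=sI+L[z(\eta s)]$. We have $H_\eta(0)=L_0\succ0$. By the hypothesis and conjugate symmetry, $\det H_\eta$ has no zero on the boundary of the half-disc $\{\re s\ge0,\ |s|\le\dmax+1\}$. By the argument principle, the number of zeros inside does not depend on $\eta$. It is zero at $\eta=0$, and hence at $\eta=1$.
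\end{IEEEproof}

\begin{lemma}\label{lem-disc}
Let $\beta>0$ and $w_e\le\beta$, and let each $z_e$ lie in the closed disc that has the real segment $[w_e,\beta]$ as a diameter. If $L[w]+\omega^2L^{-1}/\beta\succ0$, then $H=\upj\omega I+L[z]$ is nonsingular.
\end{lemma}

\begin{IEEEproof}
For real $p,q$, the disc condition gives
\[
\re\big(z_e(p-\upj q)^2\big)\ge\frac{\beta+w_e}2(p^2-q^2)-\frac{\beta-w_e}2(p^2+q^2)=w_ep^2-\beta q^2 .
\]
Let $C=I-\upj\omega L^{-1}/\beta$. For real $u\ne0$, write $Cu=u-\upj v$ with $v=\omega L^{-1}u/\beta$. Then
\[
\re(u^TC^THCu)\ge2\omega u^Tv+u^TL[w]u-\beta v^TLv
=u^T\big(L[w]+\omega^2L^{-1}/\beta\big)u>0 .
\]
The matrix $C^THC$ is complex symmetric, so its Hermitian part equals its real part, which we have shown to be positive definite. Hence $C^THC$ is nonsingular, and so is $H$.
\end{IEEEproof}

\begin{theorem}\label{thm-freq}
Suppose that for each $\omega\in(0,\dmax]$ there is a $\gamma\in[0,1)$ with $M_\gamma(\omega)\succ0$. Then the network tolerates distributed delays within $h$.
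\end{theorem}

\begin{IEEEproof}
Fix $\omega$. By continuity in $\gamma$, we may take $\gamma>0$. Put $\beta=1/\gamma$ and $w_e=w_\gamma(\omega h_e)$. The disc with diameter $[w_e,\beta]$ is given by $|z|^2-(w_e+\beta)\re z+w_e\beta\le0$. It therefore contains $e^{-\upj\phi}$ exactly when
\[
w_e\le\frac{\cos\phi-\gamma}{1-\gamma\cos\phi}.
\]
The right side increases with $\cos\phi$, so this holds for $0\le\phi\le\omega h_e$. By convexity, the disc contains $z_e(\upj\omega)$ for every admissible $\mu_e$ when $a_e>0$. When $a_e<0$, we have $w_e=-1$ and the disc contains the whole unit disc. Lemmas~\ref{lem-disc} and \ref{lem-axis} complete the proof.
\end{IEEEproof}

The next lemma goes in the opposite direction. A link whose bound covers a full period can take any phase, and we choose these phases to sustain an oscillation.

\begin{lemma}\label{lem-nec}
Let $\omega>0$ and $\mS=\{e:\omega h_e\ge2\pi\}$. For each $e\notin\mS$, fix an admissible $\mu_e$ with $z_e(\upj\omega)=c_e-\upj\sigma_e$ and $c_e>0$, and put $w_e=\beta_e=c_e$. For $e\in\mS$, put $(w_e,\beta_e,\sigma_e)=(-1,1,0)$. If the network tolerates distributed delays within $h$, then
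\begin{equation}\label{nec}
F(\omega):=L[w]+(\omega I-L[\sigma])L[\beta]^{-1}(\omega I-L[\sigma])\succ0 .
\end{equation}
If the fixed $\mu_e$ are point masses, tolerance of pure delays suffices for \eqref{nec}.
\end{lemma}

\begin{IEEEproof}
Keep $w,\beta,\sigma$ fixed. Then $F(\omega')\succ0$ for large $\omega'$. If \eqref{nec} fails, continuity gives $\omega'\ge\omega$ and a real $u\ne0$ with $F(\omega')u=0$. Set
\[
G=\omega'I-L[\sigma],\quad v=L[\beta]^{-1}Gu,\quad x=u-\upj v,\quad y_e=b_e^Tx .
\]
For $e\notin\mS$, multiply the delays in $\mu_e$ by $\omega/\omega'\le1$, so that $z_e(\upj\omega')=c_e-\upj\sigma_e$. For $e\in\mS$, choose a pure delay $\tau_e\in[0,2\pi/\omega')$ with $z_e(\upj\omega')y_e=-\overline{y_e}$. This is possible for either sign of $a_e$, and $\tau_e\le h_e$.

The resulting profile is admissible, and on every link
\[
z_e(\upj\omega')y_e=w_eb_e^Tu-\upj\beta_eb_e^Tv-\upj\sigma_ey_e .
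\]
Consequently
\[
H(\upj\omega')x=\upj Gx+L[w]u-\upj L[\beta]v=F(\omega')u+\upj(Gu-L[\beta]v)=0,
\]
which contradicts Lemma~\ref{lem-axis}.
\end{IEEEproof}

\begin{corollary}\label{cor-thr}
If the network tolerates pure delays within $h$, then for every $T>0$,
\begin{equation}\label{threshold}
L-2L_{\{e:\,h_e\ge T\}}+\frac{4\pi^2}{T^2}L^{-1}\succ0 .
\end{equation}
\end{corollary}

\begin{IEEEproof}
Apply Lemma~\ref{lem-nec} with $\omega=2\pi/T$ and zero delays outside $\mS$.
\end{IEEEproof}

\section{Frequency-independent tests and their converses}\label{sec-const}
\subsection{Analysis based on a single signed Laplacian}
Let $\mD=\{e:h_e>0\}$, and let $\omega_*$ be the least nonnegative number with
\[
L-2L_{\mD}+\omega_*^2L^{-1}\succeq0 .
\]
Since $L-2L_{\mD}\succeq-L$ and $\dmax^2L^{-1}\succeq L$, we have $\omega_*\le\dmax$.

\begin{theorem}\label{thm-single}
If $\omega_*=0$, or if $\omega_*>0$ and $L[\cos\min\{\omega_*h,\pi\}]\succ0$, then the network tolerates distributed delays within $h$.
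\end{theorem}

\begin{IEEEproof}
For $0<\omega\le\omega_*$, monotonicity of the weights gives $M_0(\omega)\succ0$. For $\omega>\omega_*$, take $\gamma\in(\omega_*^2/\omega^2,1)$. Then $M_\gamma(\omega)\succeq L-2L_{\mD}+\gamma\omega^2L^{-1}\succ0$. Now apply Theorem~\ref{thm-freq}.
\end{IEEEproof}

\begin{remark}\label{rem-song}
For a pure profile $(\tau_e)$, the hypothesis of \cite[Theorem 2]{song} is $L[\widehat w]\succ0$. Here $\widehat w_e=-1$ on negative links. On positive links, $\widehat w_e=e^{-\dmax\tau_e}\cos(\dmax\tau_e)$ if $\dmax\tau_e<\pi/2$, and $\widehat w_e=\cos\min\{\dmax\tau_e,\pi\}$ otherwise. Take $h_e=\tau_e$ on positive links and $h_e=\infty$ on negative links. Then either $\omega_*=0$, or $\widehat w_e\le\cos\min\{\omega_*h_e,\pi\}$ for all $e$. So Theorem~\ref{thm-single} contains that theorem. It removes the exponential factor, lowers $\dmax$ to $\omega_*$, and admits distributed delays.
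\end{remark}

\subsection{Analysis based on the delay index}
Theorem~\ref{thm-single} judges all links at the one time scale $1/\omega_*$. To obtain a two-sided result, we use a signed Laplacian for each time scale.

\begin{definition}[Delay index]
For $T>0$, let
\[
\hL(T)=L\big[1-2\min\{h/T,1\}^2\big].
\]
The index $\Omega=\Omega(h)$ is the least nonnegative number such that
\begin{equation}\label{index}
\hL(T)+\frac{\Omega^2}{T^2}L^{-1}\succeq0\quad\text{for all }T>0 .
\end{equation}
If there is no such number, then $\Omega=\infty$.
\end{definition}

Rescaling $T$ shows that $\Omega(\rho h)=\rho\,\Omega(h)$. Let $T_1<\dots<T_K$ be the distinct finite positive bounds, let $T_0=0$, and put $\hL_\infty=L-2L_{\{e:\,h_e=\infty\}}$.

\begin{lemma}\label{lem-finite}
The index is finite if and only if $\hL_\infty\succeq0$. In that case $\Omega^2$ is the largest of the numbers $0$ and
\[
-T_k^2\,\lambda_{\min}\big(L^{1/2}\hL(T_k)L^{1/2}\big),\qquad k=1,\dots,K .
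\]
\end{lemma}

\begin{IEEEproof}
The matrix $T^2\hL(T)=L[T^2-2\min\{h,T\}^2]$ vanishes at $T=0$. It is affine in $T^2$ on each interval $[T_{k-1},T_k]$, and affine in $T^2$ with slope $\hL_\infty$ for $T\ge T_K$. Hence \eqref{index} holds if and only if $\hL_\infty\succeq0$ and the inequality holds at $T_1,\dots,T_K$.
\end{IEEEproof}

We measure the number of delay scales by
\begin{equation}\label{nu}
\nu=\sum_{k=1}^K\Big(1-\frac{T_{k-1}^2}{T_k^2}\Big).
\end{equation}
It is unchanged when $h$ is scaled. If $K\ge1$, the inequality $1-x\le-\ln x$ gives
\[
1\le\nu\le\min\{K,\ 1+2\ln(T_K/T_1)\}.
\]

\begin{theorem}\label{thm-main}
Under Assumptions~\ref{as1} and \ref{as2}, the following hold.
\begin{enumerate}
\item[(a)] If $\Omega<2(\sqrt2-1)$, then the condition of Theorem~\ref{thm-freq} holds, and the network tolerates distributed delays within $h$.
\item[(b)] If the network tolerates distributed delays within $h$, then $\Omega\le8\pi$.
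\item[(c)] If the network tolerates pure delays within $h$, then $\Omega\le2\pi\sqrt\nu$.
\end{enumerate}
Consequently, both margins are infinite if $\Omega=0$, both are zero if $\Omega=\infty$, and otherwise
\begin{equation}\label{margins}
\frac{2(\sqrt2-1)}{\Omega}\le\rho_{\rm d}\le\frac{8\pi}{\Omega},
\qquad
\frac{2(\sqrt2-1)}{\Omega}\le\rho_{\rm p}\le\frac{2\pi\sqrt\nu}{\Omega}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
(a) Take $\gamma=\sqrt2-1$, so that $(1+\gamma)/(1-\gamma)=1/\gamma$. With $c=\cos\min\{\phi,\pi\}$,
\[
1-w_\gamma(\phi)=\frac{(1+\gamma)(1-c)}{1-\gamma c}\le\min\Big\{\frac{\phi^2}{2\gamma},\,2\Big\}.
\]
Given $\omega>0$, put $T=2\sqrt\gamma/\omega$. Then $w_\gamma(\omega h_e)\ge1-2\min\{h_e/T,1\}^2$ and $\gamma\omega^2=4\gamma^2/T^2$. Since $\Omega<2\gamma$,
\[
M_\gamma(\omega)\succeq\hL(T)+\frac{4\gamma^2}{T^2}L^{-1}\succ0 .
\]

(b) Fix $T>0$, and put $\omega=4\pi/T$ and $r_e=h_e/T$. In Lemma~\ref{lem-nec} we then have $\mS=\{e:r_e\ge1/2\}$. We choose the measures outside $\mS$ so that every link satisfies
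\begin{equation}\label{target}
\beta_e\ge\frac12,\qquad w_e+\frac{2\sigma_e^2}{\beta_e}\le1-2\min\{r_e,1\}^2 .
\end{equation}

Case 1: $r_e\ge1/2$. Here $(w_e,\beta_e,\sigma_e)=(-1,1,0)$, and \eqref{target} holds.

Case 2: $1/4<r_e<1/2$. Take $\mu_e=(1-r_e^2)\delta_0+r_e^2\delta_{T/4}$. Then $c_e=1-2r_e^2>1/2$ and $\sigma_e=0$, so \eqref{target} holds.

Case 3: $r_e\le1/4$. Take $\mu_e=\frac78\delta_0+\frac18\delta_{h_e}$ and put $g=\frac14\sin^2(2\pi r_e)$. Since $\sin x\ge2x/\pi$ on $[0,\pi/2]$, we have $4r_e^2\le g\le1/4$. Moreover $c_e=1-g\ge3/4$ and $\sigma_e^2=g(\frac14-g)\le gc_e/4$. Therefore $c_e+2\sigma_e^2/c_e\le1-g/2\le1-2r_e^2$, which gives \eqref{target}.

For $u\ne0$, combining \eqref{nec}, \eqref{thomson} and \eqref{target} yields
\begin{align*}
0&<u^TL[w]u+2\omega^2\|u\|^2_{L[\beta]^{-1}}+2\|L[\sigma]u\|^2_{L[\beta]^{-1}}\\
&\le u^T\hL(T)u+4\omega^2u^TL^{-1}u .
\end{align*}
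As $2\omega=8\pi/T$ and $T$ is arbitrary, $\Omega\le8\pi$.

(c) Letting $T\to\infty$ in \eqref{threshold} gives $\hL_\infty\succeq0$. Fix $i\in\{1,\dots,K\}$, and put $\alpha_k=(T_k^2-T_{k-1}^2)/T_i^2$ for $k\le i$. These numbers sum to one, and for each link
\[
\sum_{k\le i:\ T_k\le h_e}\alpha_k=\min\{h_e/T_i,1\}^2 .
\]
Multiply \eqref{threshold} at $T=T_k$ by $\alpha_k$ and sum over $k\le i$. Since $\sum_k\alpha_k/T_k^2\le\nu/T_i^2$, we get $\hL(T_i)+4\pi^2\nu T_i^{-2}L^{-1}\succ0$. Lemma~\ref{lem-finite} then gives $\Omega^2\le4\pi^2\nu$.

The statements on the margins follow by applying (a)--(c) to $\rho h$.
\end{IEEEproof}

The ratios of the upper to the lower bounds in \eqref{margins} are less than $31$ and $7.6\sqrt\nu$. Neither depends on the number of agents, the topology or the weights.

\begin{remark}
The converses concern the whole family of admissible profiles. If $\Omega>2\pi\sqrt\nu$, some pure profile within $h$ destroys consensus, but it need not be the profile $\tau=h$.
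\end{remark}

\begin{remark}
By Lemma~\ref{lem-finite} and Theorem~\ref{thm-main}, the margins are positive if and only if $\hL_\infty\succeq0$. If all bounds are $0$ or $\infty$, this is an exact criterion for delay-independent consensus. For positive weights, that special case is \cite[Theorem 7]{bliman}, apart from sufficiency when $\hL_\infty$ is singular.
\end{remark}

\subsection{Analysis based on effective resistance}
The proof of Theorem~\ref{thm-main}(b) splits the weight of a link between two delays. With pure delays, we can imitate this by delaying a random subset of the links. The variance of the imitation is governed by effective resistance.

For $\ell\ge0$, let $\mB_\ell=\{e:|a_e|R_e>\ell\}$. Define $\nu_\ell$ by \eqref{nu}, using only the finite positive bounds that occur on $\mB_\ell$.

\begin{theorem}\label{thm-reff}
Let Assumptions~\ref{as1} and \ref{as2} hold, and let $0\le\ell<1/2$. If the network tolerates pure delays within $h$, then
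\[
\Omega^2\le4\pi^2\nu_\ell+\frac{240^2}{(1-2\ell)^3}.
\]
\end{theorem}

\begin{IEEEproof}
Put $\kappa=1-2\ell\in(0,1]$ and $\epsilon=\kappa/8$. Fix $T>0$, define $\theta>0$ by $\theta^2=\kappa^3T^2/520$, and let $\omega=2\pi/\theta$. In Lemma~\ref{lem-nec} we then have $\mS=\{e:h_e\ge\theta\}$.

Let $s_e=\sqrt\kappa\,h_e/(2\theta)$ for $e\notin\mS\cup\mB_\ell$, and $s_e=0$ otherwise. Let $\phi_e=\arcsin s_e$, so that $\phi_e\le\pi s_e/2\le\omega h_e$. Independently for each $e\notin\mS$, assign the delay $\phi_e/\omega$ with probability $\epsilon$, and zero delay otherwise. Every outcome satisfies $\beta_e\ge1-s_e^2\ge1-\kappa/4$. Hence \eqref{nec} gives, for every outcome and every $u\ne0$,
\begin{equation}\label{random}
0<u^TL[w]u+\frac{\|\omega u-L[\sigma]u\|^2_{L^{-1}}}{1-\kappa/4}.
\end{equation}

Fix $u$ and put $Z=u^TL[s^2]u$. Since $1-\cos\phi_e\ge s_e^2/2$,
\[
\mathbb E\,u^TL[w]u\le u^T(L-2L_{\mS})u-\epsilon Z/2 .
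\]
By independence, \eqref{thomson} and the definition of $\mB_\ell$,
\begin{align*}
\mathbb E\|\omega u-L[\sigma]u\|^2_{L^{-1}}
&=\|\omega u-\epsilon L[s]u\|^2_{L^{-1}}+\epsilon(1-\epsilon)\sum_ea_e^2s_e^2(b_e^Tu)^2R_e\\
&\le2\omega^2\|u\|^2_{L^{-1}}+\epsilon(2\epsilon+\ell)Z .
\end{align*}
We also have
\[
\frac12-\frac{2\epsilon+\ell}{1-\kappa/4}=\frac{\kappa/8}{1-\kappa/4}\ge\frac\kappa8 .
\]
Taking expectations in \eqref{random} therefore gives
\begin{equation}\label{averaged}
L-2L_{\mS}-\frac{\kappa^2}{64}L[s^2]+\frac{32\pi^2}{3\theta^2}L^{-1}\succ0 .
\end{equation}

It remains to account for $\mB_\ell$. Let $T'_1<\dots<T'_i$ be its distinct positive bounds below $\theta$ (possibly $i=0$), and let $T'_0=0$. Put $\alpha_k=({T'_k}^2-{T'_{k-1}}^2)/T^2$ for $1\le k\le i$, and $\alpha_0=1-\sum_{k\ge1}\alpha_k\ge519/520$. Add $\alpha_0$ times \eqref{averaged} to the sum of $\alpha_k$ times \eqref{threshold} at $T'_k$. The result has the form $L[1-m]+\chi L^{-1}\succ0$, where:
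\begin{enumerate}
\item $m_e=2$ for $e\in\mS$;
\item $m_e=2h_e^2/T^2$ for $e\in\mB_\ell\setminus\mS$;
\item $m_e\ge\alpha_0\kappa^3h_e^2/(256\theta^2)\ge519h_e^2/(256T^2)\ge2h_e^2/T^2$ for the other links.
\end{enumerate}
Thus $\hL(T)\succeq L[1-m]$. Finally,
\[
T^2\chi\le4\pi^2\nu_\ell+\frac{32\cdot520\,\pi^2}{3\kappa^3}\le4\pi^2\nu_\ell+\frac{240^2}{\kappa^3}.
\]
Since $T$ is arbitrary, the theorem follows.
\end{IEEEproof}

\begin{corollary}\label{cor-reff}
Suppose that $0<\Omega<\infty$ and that $a_eR_e\le\ell<1/2$ whenever $0<h_e<\infty$. Then
\[
2(\sqrt2-1)\le\rho_{\rm p}\,\Omega\le240\,(1-2\ell)^{-3/2}.
\]
\end{corollary}

\begin{IEEEproof}
Here $\nu_\ell=0$. Apply Theorem~\ref{thm-main}(a) and Theorem~\ref{thm-reff} to $\rho h$.
\end{IEEEproof}

For instance, $\ell=2/5$ works for an unweighted graph in which each link with a finite positive bound lies in three triangles, since three parallel paths of length two give $R_e\le(1+3/2)^{-1}$. We have not optimized the constant $240$.

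\section{Analytical examples}\label{sec-ex}
\subsection{Gain over the earlier test}
Join two unweighted complete graphs, each on $m\ge3$ nodes, by one link of weight $1$ with incidence vector $b$ and delay bound $h>0$. All other bounds are zero. The test of \cite{song} requires the bridge to keep a positive signed weight. Since $\dmax\ge m$, it accepts only $h<\pi/(2m)$.

To find $\omega_*$, consider the vectors equal to $\pm p$ at the ends of the bridge and $\pm q$ at the other nodes, with opposite signs on the two cliques. They form an $L$-invariant plane that contains $b$. In the coordinates $(p,q)$,
\[
L=\begin{bmatrix}m+1&1-m\\-1&1\end{bmatrix},\qquad
L-2bb^T=\begin{bmatrix}m-3&1-m\\-1&1\end{bmatrix}.
\]
The product $L(L-2bb^T)$ has trace $m^2-4$ and determinant $-4$ on this plane, and it equals $L^2$ on the orthogonal complement. It is similar to $L^{1/2}(L-2bb^T)L^{1/2}$, so its only negative eigenvalue is $-\omega_*^2$. Hence
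\[
\omega_*^4+(m^2-4)\omega_*^2=4 .
\]
Theorem~\ref{thm-single} accepts every $h<\pi/(2\omega_*)$, and in particular $h=\frac\pi4\sqrt{m^2-4}$. This exceeds the earlier limit by a factor of at least $\frac m2\sqrt{m^2-4}$, which is asymptotic to $n^2/8$.

\subsection{Sharpness of the bounds for pure delays}
For $N\ge1$, take two hubs $+$ and $-$ and nodes $1,\dots,N$. Put $a_k=2^{-2^k}$ and $A=\sum_{k=1}^Na_k\in[1/4,1/3]$. The links are:
\begin{enumerate}
\item $(+,k)$, with weight $a_k$ and bound $a_k^{-1/2}$;
\item $(-,k)$, with weight $a_k$ and bound $0$;
\item $(+,-)$, with weight $A/2$ and bound $\infty$.
\end{enumerate}

\begin{proposition}\label{prop}
These networks satisfy $\nu\le N$, $\Omega^2\ge N/2$ and $\rho_{\rm p}\ge\rho_0$, where $\rho_0>0$ does not depend on $N$.
\end{proposition}

\begin{IEEEproof}
Clearly $\nu\le K=N$. Let $u$ be the incidence vector of $(+,-)$. The series and parallel laws give $u^TL^{-1}u=1/A$. At $T=a_N^{-1/2}$ we have $u^T\hL(T)u=-2N/T^2$. Thus $\Omega^2\ge2NA\ge N/2$.

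Now consider a pure profile within $\rho h$, with $\rho\le1/4$. All weighted degrees are at most $1/2$, so $\dmax\le1$. By Lemma~\ref{lem-axis}, it suffices to show that the unrestricted $n\times n$ matrix $H(\upj\omega)$ is nonsingular for $0<\omega\le1$ when $\rho$ is small. The constants in $O(\cdot)$ below are absolute. We use $a_{k+1}=a_k^2\le a_k/4$ and $\sum_k\sqrt{a_k}<1$.

Let $z_0$ be the delay factor of $(+,-)$, and let $z_k=e^{-\upj\phi_k}$ be that of $(+,k)$. Then $|z_0|=1$ and $0\le\phi_k\le\rho\omega/\sqrt{a_k}$. Put $g_k=a_k(1+z_k)$ and $D_k=\upj\omega+g_k$. We always have $\im D_k\ge\omega/2$. If $a_k\ge\omega$, then also $\phi_k\le1/8$ and $\re D_k=\re g_k\ge a_k$. In all cases $|D_k|\ge\max\{\omega,a_k\}/2$.

In the coordinates $x_\pm=f\pm d$ and $x_k=f-\xi_k$, the form $x^TH(\upj\omega)x$ equals
\[
2\upj\omega(f^2+d^2)+2Az_0d^2+\sum_k\big[\upj\omega(f-\xi_k)^2+a_kz_k(\xi_k+d)^2+a_k(\xi_k-d)^2\big].
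\]
Eliminating the $\xi_k$, whose pivots are the $D_k$, leaves the Schur complement
\[
\begin{bmatrix}P&Q\\Q&2Az_0+2\upj\omega+\sum_kY_k\end{bmatrix},
\]
where
\[
P=2\upj\omega+\sum_k\frac{\upj\omega g_k}{D_k},\quad
Q=\sum_k\frac{\upj\omega a_k(z_k-1)}{D_k},\quad
Y_k=g_k-\frac{a_k^2(1-z_k)^2}{D_k}.
\]
The $k$th summand of $P$ has imaginary part $(\omega|g_k|^2-\omega^2a_k\sin\phi_k)/|D_k|^2\ge-4\rho\omega\sqrt{a_k}$. Hence $|P|\ge\omega$. Also
\[
|Q|\le2\rho\omega^{3/2}\sum_k\min\big\{\sqrt{\omega/a_k},\sqrt{a_k/\omega}\big\}\le8\rho\omega^{3/2}.
\]
It follows that $Q^2/P=O(\rho^2\omega^2)$.

We next estimate $Y_k$. If $a_k\ge\omega$, the identity $1/D_k=1/g_k-\upj\omega/(g_kD_k)$ gives
\[
Y_k=2a_k-2\upj a_k\tan(\phi_k/2)+E_k,\qquad|E_k|\le\omega\phi_k^2\le\rho^2\omega^3/a_k .
\]
These errors are dominated by a geometric series and sum to $O(\rho^2\omega^2)$. If $a_k<\omega$, then $1-\cos\phi_k=|1-z_k|^2/2$ gives
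\[
Y_k=2a_k-\upj a_k\sin\phi_k+E_k,\qquad
|E_k|\le\tfrac52a_k|1-z_k|^2\le\tfrac52\min\{\rho^2\omega^2,\ 2\rho\omega\sqrt{a_k}\}.
\]
At most one index satisfies $\omega^2\le a_k<\omega$, and $\sum_{a_k<\omega^2}\sqrt{a_k}\le2\omega$. So these errors sum to $O(\rho\omega^2)$. In both cases, the explicit imaginary term has modulus at most $2a_k\phi_k\le2\rho\omega\sqrt{a_k}$.

Put $\Sigma=2\upj\omega+\sum_kY_k-Q^2/P$. We have shown that $\re\Sigma=2A+O(\rho\omega^2)$ and $\im\Sigma=2\omega+O(\rho\omega)$. Therefore
\[
|\Sigma|^2=4A^2+4\omega^2+O(\rho\omega^2)>4A^2
\]
whenever $\rho\le\rho_0$, for an absolute constant $\rho_0>0$. The determinant $P(\Sigma+2Az_0)$ of the Schur complement is then nonzero.
\end{IEEEproof}

Proposition~\ref{prop} has three consequences.
\begin{enumerate}
\item We have $\rho_{\rm p}\Omega\ge\rho_0\sqrt{N/2}\ge\rho_0\sqrt{\nu/2}$, so the order $\sqrt\nu$ in \eqref{margins} is attained.
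\item Theorem~\ref{thm-main} gives $\rho_{\rm d}\le8\pi\sqrt{2/N}$. Hence every test whose conclusion remains valid for distributed delays underestimates $\rho_{\rm p}$ here by a factor of order at least $\sqrt\nu$. By Remark~\ref{rem-song}, this includes the test of \cite{song}.
\item The series and parallel laws give $a_kR_{(+,k)}=\frac12+a_k/(4A)$. For any fixed $\ell>1/2$, the quantity $\nu_\ell$ therefore stays bounded while $\rho_{\rm p}\Omega\to\infty$. So Theorem~\ref{thm-reff} has no analogue for $\ell>1/2$.
\end{enumerate}

\section{Conclusion}\label{sec-con}
Adding a multiple of the Laplacian pseudoinverse strengthens the signed Laplacian test of \cite{song} and makes converses possible. Under Assumptions~\ref{as1} and \ref{as2}, the index $\Omega$ gives the margin for distributed delays within a universal factor, and the margin for pure delays within a factor of sharp order $\sqrt\nu$. For pure delays the factor is constant under the resistance condition of Corollary~\ref{cor-reff}. We have not determined whether some other efficient test approximates the pure-delay margin within a universal factor on all graphs. Converses for negative links with finite bounds also remain open.

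\end{document}
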